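\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\W}{\mathrm{W}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

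\title{A Short Proof of the Optimization, Generalization and Differential Privacy Bounds for Gradient Descent on Kolmogorov--Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhou, Liznerski and Kloft analyzed gradient descent (GD) on two-layer Kolmogorov--Arnold networks of polylogarithmic width. Under NTK separability they obtained training loss $\tO(1/T)$, population risk $\tO(1/n)$, and risk $\tO(\sqrt d/(n\epsilon))$ under $(\epsilon,\delta)$-differential privacy. Here $T$ is the number of iterations, $n$ the sample size and $d$ the input dimension. Their proof and its later extensions rest on the stability of the training trajectory. We give a short, self-contained proof of these rates, and of the general reference-point bounds behind them, that uses no stability. A self-bounded loss changes by a constant \emph{factor} when its argument moves by a constant. We can therefore linearize the network and add Gaussian noise to its weights at constant multiplicative cost. Optimization then follows from one telescoping sum. Generalization follows from one Gaussian change of variables, which covers private and non-private training at once.
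\end{abstract}

\section{Introduction}

Kolmogorov--Arnold networks (KANs) \cite{liu} place trainable univariate functions on the edges of a network. For two-layer KAN classifiers, Wang, Zhou, Liznerski and Kloft \cite{src} bounded three quantities: the training loss of GD, its population risk, and the population risk of differentially private GD (DP-GD). Each bound is stated relative to a reference point. It is then specialized to data that are separable by the neural tangent kernel (NTK) features.

Most of the work in \cite{src} goes into controlling the curvature of a nonconvex loss along a trajectory. Optimization uses a double induction and a local quasi-convexity lemma. Generalization follows two runs on neighboring samples and bounds how fast they separate. For DP-GD both arguments are carried out again. The stability step then needs an additional high-probability optimization bound and an upper limit on the width. The extensions to mini-batch methods \cite{dpsgd,sgd} also go through stability.

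These steps can be avoided. The loss in \cite{src} satisfies $|\ell'|\le\ell$, so $e^{u}\ell(u)$ is nondecreasing and $e^{-u}\ell(u)$ is nonincreasing. Hence
\begin{equation}\label{eq:mult}
e^{-|v|}\ell(u)\le \ell(u+v)\le e^{|v|}\ell(u)\qquad(u,v\in\R).
\end{equation}
Ji, Li and Telgarsky \cite{jlt} used this property of the logistic loss to control linearization errors. We use it for that purpose, and a second time to remove the randomization from a PAC-Bayes bound. The contributions are as follows.

\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{One inequality for optimization.} A single one-step estimate (Lemma~\ref{lem:step}) bounds the training loss and the distance traveled, for both GD and DP-GD.
\item \emph{One inequality for generalization.} Theorem~\ref{thm:unif} compares population risk with training loss at all points near the initialization simultaneously. Its proof is a change of variables followed by Jensen's inequality, and it replaces both stability analyses.
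\item \emph{No loss in the bounds.} We recover the three general bounds of \cite{src} and their three NTK versions. The condition on the initial loss and the upper limit on the width are no longer needed.
\end{itemize}

\textbf{Organization:} Section~\ref{sec:model} defines the model. Sections~\ref{sec:overview} and~\ref{sec:main} state the results, first informally and then precisely. Sections~\ref{sec:related} and~\ref{sec:concl} cover related work and limitations. All proofs are in the appendix.

\section{Kolmogorov--Arnold Networks: A Primer}\label{sec:model}

We use the model of \cite{src}, which adapts that of \cite{gao}. Fix B-splines $b_1,\dots,b_p$ and a bounded activation $\sigma$, and put
\[
H(\bx)=d^{-1/2}\big(b_k(x_i)\big)_{i\in[d],k\in[p]}\in\R^{dp},\qquad
\varphi(t)=\big(b_k(\sigma(t))\big)_{k\in[p]}\in\R^p .
\]
The two-layer KAN of width $m$ is
\begin{equation}\label{eq:kan}
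f_\Theta(\bx)=\frac1{\sqrt m}\sum_{j=1}^m\big\langle \bc_j,\varphi(\langle\ba_j,H(\bx)\rangle)\big\rangle .
\end{equation}
Its parameter $\Theta=(\ba,\bc)\in\R^{mp(d+1)}$ stacks the vectors $\ba_j\in\R^{dp}$ and $\bc_j\in\R^p$. Both layers are trained.

\section{Overview of Our Results}\label{sec:overview}

In this section the loss is logistic, the data are NTK separable with margin $\gamma$, and the step size $\eta$ is a small constant. The statements hold with high probability over the initialization, and $\tO$ hides logarithmic factors.

\subsection{Optimization Bound}
\begin{theorem}[Informal version of Theorem~\ref{thm:opt-ntk}]
At polylogarithmic width, $T$ steps of GD reach training loss $\tO(1/(\gamma^2\eta T))$.
\end{theorem}

\subsection{Generalization Bound}
\begin{theorem}[Informal version of Theorem~\ref{thm:gen-ntk}]
If also $\eta T\gtrsim n$, the last iterate has expected population risk $\tO(1/(\gamma^3n))$.
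\end{theorem}

\subsection{Differentially Private Gradient Descent}
\begin{theorem}[Informal version of Theorem~\ref{thm:dp-ntk}]
For a suitable polylogarithmic width and stopping time, the iterates of DP-GD have average expected population risk $\tO(\sqrt d/(\gamma^4n\epsilon))$.
\end{theorem}

\subsection{Comparison to Prior Work}
The table lists the results of \cite{src} that we prove and the tools that are no longer needed.

\begin{center}\small
\begin{tabular}{lllp{6.2cm}}
\toprule
Bound & Theorems in \cite{src} & Here & Tools removed\\
\midrule
Optimization & 4.3, 4.9 & \ref{thm:opt}, \ref{thm:opt-ntk} & quasi-convexity, per-unit drift bounds, double induction\\
Generalization & 4.11, 4.12 & \ref{thm:gen}, \ref{thm:gen-ntk} & expansiveness of GD, stability recursion, stability-to-generalization lemma\\
Private utility & 4.15, 4.16 & \ref{thm:dp}, \ref{thm:dp-ntk} & noisy descent lemma, concentration of the privacy noise, second stability recursion\\
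\bottomrule
\end{tabular}
\end{center}

Two restrictions are implicit in the proofs of \cite{src}, and we make them explicit. Its Theorem~4.12 writes $\log n$ for $\log T$, which presumes $\log T\lesssim\log n$. For unrestricted $T$ that statement is false (Remark~\ref{rem:T}). Its utility bounds simplify the noise variance in a way that presumes $\epsilon\lesssim\log(T/\delta)$.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Preliminaries}

The sample $S=(z_1,\dots,z_n)$ consists of independent draws $z=(\bx,y)$ from a distribution $\mathcal P$, with $\|\bx\|\le1$ and $y\in\{-1,1\}$. Norms are Euclidean or operator norms. Write
\[
q_z(\Theta)=yf_\Theta(\bx),\qquad \ell_z(\Theta)=\ell(q_z(\Theta)),\qquad
\cL_S=\frac1n\sum_{i=1}^n\ell_{z_i},\qquad \cL=\E_z\ell_z .
\]
GD starts from $\Theta(0)\sim\mathcal N(0,\mathbf I)$ and iterates $\Theta(k+1)=\Theta(k)-\eta\nabla\cL_S(\Theta(k))$. We keep the two standing assumptions of \cite{src}, with the same normalization of the loss.

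\begin{assumption}\label{ass:net}
The functions $\sigma,\sigma',\sigma''$ are bounded on $\R$. The functions $b_k,b_k',b_k''$ are bounded on an interval containing all their arguments, namely $[-1,1]$ and the range of $\sigma$.
\end{assumption}

\begin{assumption}\label{ass:loss}
The loss $\ell:\R\to\R_+$ satisfies $0\le\ell''\le1$ and $|\ell'|\le\min\{1,\ell\}$.
\end{assumption}

The logistic loss $\ell(u)=\log(1+e^{-u})$ is an example. Constants, including those hidden in $\lesssim$ and $\asymp$, depend only on $p$, the bounds in Assumption~\ref{ass:net}, and any constants in the hypotheses.

Fix $\delta\in(0,1/2]$. Let $\cB_r$ be the closed ball of radius $r$ around $\Theta(0)$. Our only width condition is
\begin{equation*}
m\ge C_0\big(\log(m/\delta)+r^2\big)\max\{r^4,1\},\tag*{$\W(r)$}
\end{equation*}
where $C_0\ge1$ is a large constant. For $r\ge1$ this is the condition in \cite[Theorem~4.3]{src}. For $r<1$ it amounts to $m\gtrsim\log(m/\delta)$, which is assumed in \cite[Proposition~C.2]{src}.

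Throughout we take $\eta\le1/(2G^2)$, where the constant $G\ge1$ is the gradient bound of Lemma~\ref{lem:lin}. Since $G^2=\mathcal O(p^3)$, this is the step size condition of \cite{src}.

Every theorem below holds for all initializations in a single event $\cE$, defined in Lemma~\ref{lem:init}. This event has probability at least $1-\delta/2$ and does not depend on the data or the reference point. Expected risks are conditional on the initialization.

\subsection{Optimization Guarantees of GD}

For a reference point $\Theta^*$, set
\[
\Lambda=\|\Theta^*-\Theta(0)\|,\qquad \fC_S(\Theta^*)=2\eta T\cL_S(\Theta^*)+\Lambda^2,\qquad \fC(\Theta^*)=\E_S\fC_S(\Theta^*).
\]

\begin{theorem}[Optimization -- General bound]\label{thm:opt}
Suppose $\Lambda^2\ge4\eta T\cL_S(\Theta^*)$ and $\W(3\Lambda)$ holds. Then
\[
\cL_S(\Theta(T))\le\frac1T\sum_{k=1}^T\cL_S(\Theta(k))\le\frac{\fC_S(\Theta^*)}{\eta T}.
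\]
Moreover, $\|\Theta(k)-\Theta^*\|\le\sqrt2\Lambda$ and $\|\Theta(k)-\Theta(0)\|\le3\Lambda$ for all $k\le T$.
\end{theorem}

\paragraph{Connection to NTK Separability.} A separating direction supplies a reference point.

\begin{assumption}[NTK separability]\label{ass:ntk}
The loss is logistic and $\gamma\in(0,1]$. There is a unit vector $\Theta_0$, possibly depending on $S$ and $\Theta(0)$, with $\langle\nabla q_{z_i}(\Theta(0)),\Theta_0\rangle\ge\gamma$ for all $i\in[n]$.
\end{assumption}

Let $M\asymp\sqrt{\log(1/\delta)}$ be the bound on the initial output from Lemma~\ref{lem:init}, and put
\[
\tau=\frac{\log(6T)+M}{\gamma}\ge1 .
\]

\begin{theorem}[Optimization under NTK separability]\label{thm:opt-ntk}
Under Assumption~\ref{ass:ntk} and $\W(3\tau)$,
\[
\cL_S(\Theta(T))\le\frac1T\sum_{k=1}^T\cL_S(\Theta(k))\le\frac{2\tau^2}{\eta T}\lesssim\frac{\log^2T+\log(1/\delta)}{\gamma^2\eta T}.
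\]
\end{theorem}

\textit{Discussion of Results.} Theorem~\ref{thm:opt} is \cite[Theorem~4.3]{src} without the hypothesis $\Lambda^2\ge4\eta\cL_S(\Theta(0))$. Theorem~\ref{thm:opt-ntk} contains \cite[Theorem~4.9]{src}, because the width $m\gtrsim\log(m/\delta)(\log^6T+\log^3(n/\delta))/\gamma^6$ assumed there implies $\W(3\tau)$.

\subsection{Generalization Guarantees of GD}

For $B>0$, let $\cL^B(\Theta)=\E_z\min\{\ell_z(\Theta),B\}$ be the truncated population risk. The next theorem involves no algorithm.

\begin{theorem}[Uniform risk comparison]\label{thm:unif}
Assume $\W(r)$ and fix $B>0$. There is a function $Z(S)>0$ with $\E_SZ\le1$ such that, for every $S$ and every $\Theta\in\cB_r$,
\[
\cL^B(\Theta)\le50\,\cL_S(\Theta)+\frac{5B}{n}\Big(G^2\|\Theta-\Theta(0)\|^2+2\log Z(S)\Big).
\]
In particular, every possibly randomized estimator $\widehat\Theta$ with values in $\cB_r$ satisfies
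\begin{equation}\label{eq:unif}
\E\,\cL^B(\widehat\Theta)\lesssim\E\,\cL_S(\widehat\Theta)+\frac Bn\,\E\|\widehat\Theta-\Theta(0)\|^2 .
\end{equation}
\end{theorem}

\begin{remark}[Key proof idea]
We first linearize the network and then add Gaussian noise of constant variance to every weight. The noise vector is far longer than $r$, but the linearized model sees only a one-dimensional projection of it. By \eqref{eq:mult}, the two operations change each loss by a constant factor on average. Moving the center of the noise from $\Theta(0)$ to $\Theta$ costs $G^2\|\Theta-\Theta(0)\|^2/2$ in relative entropy, whatever the dimension.
\end{remark}

\begin{theorem}[Generalization -- General bound]\label{thm:gen}
Let $\Theta^*$ be independent of $S$, and suppose the hypotheses of Theorem~\ref{thm:opt} hold for almost every $S$. Then
\[
\E_S\,\cL(\Theta(T))\lesssim\Big(\frac{\Lambda}{n}+\frac1{\eta T}\Big)\fC(\Theta^*).
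\]
\end{theorem}

\begin{theorem}[Generalization under NTK separability]\label{thm:gen-ntk}
Suppose Assumption~\ref{ass:ntk} holds for almost every $S$, $\W(3\tau)$ holds, and $\eta T\gtrsim n$. Then
\[
\E_S\,\cL(\Theta(T))\lesssim\frac{\tau^3}{n}\lesssim\frac{\log^3T+\log^{3/2}(1/\delta)}{\gamma^3n}.
\]
\end{theorem}

\textit{Discussion of Results.} In \cite[Theorem~4.11]{src}, $\Lambda$ is normalized to be at least $1$ and the first term is $\Lambda^2/n$, so Theorem~\ref{thm:gen} implies that result. For $\log T\lesssim\log n$, Theorem~\ref{thm:gen-ntk} implies the bound $(\log^4n+\log^2(n/\delta))/(\gamma^4n)$ of \cite[Theorem~4.12]{src}. For larger $T$, the argument in \cite{src} yields $\log^4T$ in place of $\log^4n$, and our bound implies that as well.

\subsection{Differentially Private Gradient Descent}

Fix radii $R_1,R_2>0$ and let $R=R_1+R_2$. DP-GD starts at $\tT(0)=\Theta(0)$ and iterates
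\[
\tT(k+1)=\mathrm{Proj}_\Omega\big(\tT(k)-\eta\nabla\cL_S(\tT(k))-\eta\xi_k\big),
\]
where $\Omega=\{(\ba,\bc):\|\ba-\ba(0)\|\le R_1,\ \|\bc-\bc(0)\|\le R_2\}\subseteq\cB_R$. The noise coordinates are independent centered Gaussians. Their variance is $C_1\tilde\sigma^2$ in the $\ba$-block and $C_2\tilde\sigma^2$ in the $\bc$-block, where
\[
\tilde\sigma^2=\frac{T}{n^2\epsilon}\Big(1+\frac{\log(2T/\delta)}{\epsilon}\Big).
\]
The utility bounds below allow any $C_1,C_2\lesssim1$. Under $\W(R)$ this includes the values chosen in \cite{src}.

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(S)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(S')\in E)+\delta$ for all measurable $E$ and all $S,S'$ that differ in one point. Privacy of DP-GD is a standard calculation. We include it for completeness, without optimizing its constant.

\begin{proposition}[Privacy guarantee]\label{prop:priv}
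If $\W(R)$ holds and $C_1,C_2\ge8G^2$, then DP-GD is $(\epsilon,\delta)$-DP.
\end{proposition}

For the utility bounds we assume $\epsilon\lesssim\log(T/\delta)$, as does the proof of \cite[Theorem~E.10]{src}. Then
\begin{equation}\label{eq:N}
\eta\,\E\|\xi_k\|^2\lesssim N:=\frac{m\eta Td\log(T/\delta)}{n^2\epsilon^2}.
\end{equation}

\begin{theorem}[Utility guarantee -- General bound]\label{thm:dp}
Assume $\W(R)$. Let $\Theta^*\in\Omega$ be independent of $S$, with $\eta T\cL_S(\Theta^*)\lesssim\Lambda^2$ for almost every $S$. Then
\[
\frac1T\sum_{k=1}^T\E\,\cL(\tT(k))\lesssim\Big(\frac1{\eta T}+\frac Rn\Big)\Lambda^2+\Big(1+\frac{R\eta T}{n}\Big)N .
\]
\end{theorem}

\textit{Discussion of Results.} The bound in \cite[Theorem~4.15]{src} is
\[
\Big(\frac1{\eta T}+\frac{m^{1/4}}n\Big)\Lambda^2+\Big(1+\frac{\eta T}{n}\Big)N+\delta .
\]
Condition $\W(R)$ gives $R\le m^{1/4}$, which settles the first term. In the second term, \cite{src} treats the radii as constants and absorbs a factor $R$ (see the last display in the proof of its Theorem~E.13). So Theorem~\ref{thm:dp} implies that result.

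For $\epsilon\lesssim\log(1/\delta)$ the implication even holds with constants independent of $R$. Indeed, \cite{src} also assumes
\[
m\,d^2(\eta T)^4\big(\log(m/\delta)+R^2\big)\log^2(T/\delta)\lesssim(n\epsilon)^4 .
\]
Together with $\W(R)$, this gives $R\eta T\lesssim n\epsilon/\log(1/\delta)\lesssim n$.

\begin{theorem}[Utility under NTK separability]\label{thm:dp-ntk}
Suppose Assumption~\ref{ass:ntk} holds for almost every $S$. Let $\eta$ be a constant, and let
\[
\eta T\asymp\frac{\gamma^2n\epsilon}{\sqrt d\,\log^{5/2}(n/\delta)},\qquad m\asymp\frac{\log^6(n/\delta)}{\gamma^6},
\]
with a large enough constant in the width. Take $R_1,R_2\ge\tau$ with $R\lesssim\log(n/\delta)/\gamma$, for instance $R_1=R_2=\tau$. Then
\[
\frac1T\sum_{k=1}^T\E\,\cL(\tT(k))\lesssim\log^{9/2}\Big(\frac n\delta\Big)\frac{\sqrt d}{\gamma^4n\epsilon}.
\]
\end{theorem}

This is \cite[Theorem~4.16]{src} with logarithmic exponent $9/2$ instead of $6$. It covers radii of the order used in the proof there.

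\section{Related Work}\label{sec:related}

\paragraph{Gradient-based analysis for KANs.} The results proved here and their reference-point formulation are due to \cite{src}, whose proofs build on local quasi-convexity \cite{tt} and on-average stability \cite{ly}. Our derivative computation and our NTK reference point also follow \cite{src}. Private mini-batch training of the first layer is studied in \cite{dpsgd}. For non-private training, \cite{sgd} refines the stability argument and obtains the sharper risk $\tO(1/(\gamma^2n))$, under width conditions that include $m\gtrsim pd$. A gradient bound independent of $\Lambda$, a sample-dependent separator, and a radius of the form $\tau$ already appear there.

\paragraph{Linearization near initialization.} Inequalities like Lemma~\ref{lem:step} are known for ReLU networks \cite{jt,chen,llgy}. Chen, Cao, Zou and Gu \cite{chen} observed that a constant linearization error suffices for optimization. The use of \eqref{eq:mult} to pass between a network and its linearization, for both empirical and population risk, comes from \cite{jlt}.

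\paragraph{PAC-Bayes bounds and fast rates.} The exponential moment argument in Theorem~\ref{thm:unif} is the fast-rate PAC-Bayes argument of Catoni \cite{catoni}, with Gaussian posteriors as in Langford and Shawe-Taylor \cite{lst}. For smooth losses, \cite{naka,lcg} remove the Gaussian randomization through additive correction terms. Uniform fast rates also follow from the theorem of Srebro, Sridharan and Tewari \cite{sst}, as in \cite{llgy}. That theorem carries a factor $\log^3n$, which the general bounds of \cite{src} do not have. Our step is to remove the randomization multiplicatively, by \eqref{eq:mult}. This introduces no logarithm and needs no outside generalization theorem.

\section{Conclusion and Limitations}\label{sec:concl}

The optimization, generalization and utility bounds of \cite{src} follow from a linearization lemma, a telescoping sum and a Gaussian shift. Our risk comparison is multiplicative, so it bypasses the intermediate additive gap estimate \cite[Theorem~4.10]{src} and does not reprove it. It also does not reach the later $\gamma^{-2}$ dependence of \cite{sgd} for the untruncated risk. Finally, \cite{src} interprets its two-sided width hypothesis as showing that polylogarithmic width is necessary under privacy. Its theorems, like ours, give no lower bound on the risk, and we make no claim of necessity.

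\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Useful Lemmas}

By Assumption~\ref{ass:net}, for all $t\in\R$ and $\|\bx\|\le1$,
\begin{equation}\label{eq:basic}
\|H(\bx)\|,\ \|\varphi(t)\|,\ \|\varphi'(t)\|,\ \|\varphi''(t)\|\lesssim1,\qquad \|H(\bx)-H(0)\|\lesssim d^{-1/2}.
\end{equation}
We use two textbook facts \cite[Chapters~2 and~5]{wain}, both only for the initialization.
\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \emph{Gaussian concentration.} A $K$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $K\sqrt{2\log(1/\beta)}$ with probability at most $\beta$.
\item \emph{Sudakov--Fernique.} Let $X,Y$ be continuous centered Gaussian processes on a compact set. If $\E(X_s-X_t)^2\le\E(Y_s-Y_t)^2$ for all $s,t$, then $\E\sup X\le\E\sup Y$.
\end{itemize}

\begin{lemma}[Initialization]\label{lem:init}
If $m\ge\log(1/\delta)$, there are a constant $C$ and an event $\cE$ of probability at least $1-\delta/2$ on which
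\[
\|\bc(0)\|\lesssim\sqrt m,\qquad \max_j\|\bc_j(0)\|\lesssim\sqrt{\log(m/\delta)},\qquad \sup_{\|\bx\|\le1}|f_{\Theta(0)}(\bx)|\le M:=C\sqrt{\log(1/\delta)}.
\]
\end{lemma}

\begin{proof}
Apply concentration to $\|\ba(0)\|$ and $\|\bc(0)\|$ with $\beta=\delta/10$, and to each $\|\bc_j(0)\|$ with $\beta=\delta/(10m)$. This gives the first two bounds and $\|\ba(0)\|\lesssim\sqrt{md}$.

The third bound is needed only under NTK separability. Fix $\ba(0)$ with $\|\ba(0)\|\lesssim\sqrt{md}$. Then $X_\bx=f_{\Theta(0)}(\bx)$ is a centered Gaussian process. With $K=\sup\|\varphi'\|$,
\[
\E(X_\bx-X_{\bx'})^2\le\frac{K^2}m\sum_j\langle\ba_j(0),H(\bx)-H(\bx')\rangle^2=\E(Y_\bx-Y_{\bx'})^2,
\]
where $Y_\bx=Km^{-1/2}\langle\sum_jg_j\ba_j(0),H(\bx)-H(0)\rangle$ and the $g_j$ are independent standard Gaussians. By Sudakov--Fernique and \eqref{eq:basic},
\[
\E\sup(\pm X)\le\E\sup Y\lesssim\|\ba(0)\|/\sqrt{md}\lesssim1 .
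\]
Both suprema $\sup(\pm X)$ are Lipschitz in $\bc(0)$ with constant $\sup\|\varphi\|$. Apply concentration to each with $\beta=\delta/10$.
\end{proof}

\begin{lemma}[Linearization]\label{lem:lin}
There is a constant $G\ge1$ such that the following holds on $\cE$ under $\W(r)$. For all $z$ and all $\Theta,\Theta'\in\cB_r$, we have $\|\nabla q_z(\Theta)\|\le G$, $\|\nabla^2q_z(\Theta)\|\le1$, and
\begin{equation}\label{eq:lin}
\tfrac23\,\ell_z(\Theta')\le\ell\big(q_z(\Theta)+\langle\nabla q_z(\Theta),\Theta'-\Theta\rangle\big)\le\tfrac32\,\ell_z(\Theta').
\end{equation}
\end{lemma}

\begin{proof}
Take a unit direction $(\bu,\bv)$ in parameter space. Put $t_j=\langle\ba_j,H(\bx)\rangle$ and $s_j=\langle\bu_j,H(\bx)\rangle$, so that $\sum_js_j^2\lesssim1$. The first and second derivatives of \eqref{eq:kan} in this direction are
\[
\frac1{\sqrt m}\sum_j\Big(\langle\bv_j,\varphi(t_j)\rangle+s_j\langle\bc_j,\varphi'(t_j)\rangle\Big),\qquad
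\frac1{\sqrt m}\sum_j\Big(2s_j\langle\bv_j,\varphi'(t_j)\rangle+s_j^2\langle\bc_j,\varphi''(t_j)\rangle\Big).
\]
On $\cB_r$, Cauchy--Schwarz and Lemma~\ref{lem:init} give
\[
\|\nabla q_z\|\lesssim1+\frac{\|\bc\|}{\sqrt m}\lesssim1+\frac r{\sqrt m}\le2,\qquad
\|\nabla^2q_z\|\lesssim\frac{1+\max_j\|\bc_j\|}{\sqrt m}\lesssim\frac{\sqrt{\log(m/\delta)}+r}{\sqrt m}.
\]
The first bound defines $G$. It is $\mathcal O(p^{3/2})$, since each of $\|H\|$, $\|\varphi\|$, $\|\varphi'\|$ and $\|\bc\|/\sqrt m$ is $\mathcal O(\sqrt p)$.

For $C_0$ large, the second bound gives $\|\nabla^2q_z\|\le1/(5\max\{r^2,1\})$. As $\|\Theta'-\Theta\|\le2r$, Taylor's theorem shows that the argument of $\ell$ in \eqref{eq:lin} differs from $q_z(\Theta')$ by at most $2/5<\log(3/2)$. Now apply \eqref{eq:mult}.
\end{proof}

\section{Proofs for Optimization}

\begin{lemma}[One step]\label{lem:step}
Under $\W(r)$, all $\Theta,\Theta^*\in\cB_r$ satisfy
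\[
\|\Theta-\eta\nabla\cL_S(\Theta)-\Theta^*\|^2+\tfrac32\eta\,\cL_S(\Theta)\le\|\Theta-\Theta^*\|^2+3\eta\,\cL_S(\Theta^*).
\]
\end{lemma}

\begin{proof}
Convexity of the scalar function $\ell$, followed by \eqref{eq:lin}, gives
\[
\ell_z(\Theta)+\langle\nabla\ell_z(\Theta),\Theta^*-\Theta\rangle\le\ell\big(q_z(\Theta)+\langle\nabla q_z(\Theta),\Theta^*-\Theta\rangle\big)\le\tfrac32\,\ell_z(\Theta^*).
\]
Hence $\langle\nabla\cL_S(\Theta),\Theta^*-\Theta\rangle\le\frac32\cL_S(\Theta^*)-\cL_S(\Theta)$. Also $\|\nabla\cL_S(\Theta)\|\le G\min\{1,\cL_S(\Theta)\}$, so $\eta^2\|\nabla\cL_S(\Theta)\|^2\le\frac\eta2\cL_S(\Theta)$. Expand the square and insert these two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Let $1\le k\le T$ and suppose $\Theta(0),\dots,\Theta(k-1)\in\cB_{3\Lambda}$. Summing Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:tele}
\|\Theta(k)-\Theta^*\|^2+\tfrac32\eta\sum_{t=0}^{k-1}\cL_S(\Theta(t))\le\Lambda^2+3\eta T\cL_S(\Theta^*)\le2\Lambda^2 .
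\end{equation}
Thus $\|\Theta(k)-\Theta^*\|\le\sqrt2\Lambda$ and $\Theta(k)\in\cB_{3\Lambda}$. By induction this holds for all $k\le T$.

On the convex set $\cB_{3\Lambda}$, the chain rule and Lemma~\ref{lem:lin} give $\|\nabla^2\cL_S\|\le G^2+1\le1/\eta$. By Taylor's theorem, $\cL_S(\Theta(k))$ is therefore nonincreasing in $k$. The first inequality of \eqref{eq:tele}, with $k=T$, now yields
\[
\cL_S(\Theta(T))\le\frac1T\sum_{k=1}^{T}\cL_S(\Theta(k))\le\frac1T\sum_{k=0}^{T-1}\cL_S(\Theta(k))\le2\cL_S(\Theta^*)+\frac{\Lambda^2}{\eta T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt-ntk}]
Take $\Theta^*=\Theta(0)+\tau\Theta_0$. The logistic loss is decreasing and $\ell(u)\le e^{-u}$. So \eqref{eq:lin}, expanded at $\Theta(0)$, gives $\cL_S(\Theta^*)\le\frac32\ell(\gamma\tau-M)\le1/(4T)$. Hence
\begin{equation}\label{eq:ref}
\Lambda=\tau,\qquad 4\eta T\cL_S(\Theta^*)\le1\le\tau^2 .
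\end{equation}
Apply Theorem~\ref{thm:opt}. It also shows that $\Theta(T)\in\cB_{3\tau}$.
\end{proof}

\section{Proofs for Generalization}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
For every $\bv\in\R^{mp(d+1)}$, define the truncated linearized loss
\[
\phi_z(\bv)=\min\Big\{\ell\big(q_z(\Theta(0))+\langle\nabla q_z(\Theta(0)),\bv\rangle\big),\,B\Big\}.
\]
Let $\bg\sim\mathcal N(0,G^{-2}\mathbf I)$, and set
\[
F_S(\bv)=\frac1B\sum_{i=1}^n\Big(\tfrac12\E_z\phi_z(\bv)-\phi_{z_i}(\bv)\Big),\qquad Z(S)=\E_\bg\,e^{F_S(\bg)} .
\]
Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\E_ze^{-\phi_z(\bv)/B}\le e^{-\E_z\phi_z(\bv)/(2B)}$. By independence, $\E_Se^{F_S(\bv)}\le1$ for each $\bv$. Hence $\E_SZ\le1$.

Now let $\Theta=\Theta(0)+\bw\in\cB_r$. The variable $\zeta=\langle\nabla q_z(\Theta(0)),\bg\rangle$ is a centered Gaussian of variance at most $1$. Thus $\E e^{|\zeta|}\le2\sqrt e<10/3$, and $\E e^{-|\zeta|}\ge3/10$ by Jensen's inequality. Property \eqref{eq:mult} also holds for $\min\{\ell,B\}$. Combining it with \eqref{eq:lin} gives
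\begin{equation}\label{eq:smooth}
\tfrac15\min\{\ell_z(\Theta),B\}\le\E_\bg\,\phi_z(\bw+\bg)\le5\,\ell_z(\Theta).
\end{equation}
Substitute $\bg\mapsto\bw+\bg$ in the Gaussian integral defining $Z$. Jensen's inequality and \eqref{eq:smooth} then give
\begin{align*}
\log Z(S)&=\log\E_\bg\exp\Big(F_S(\bw+\bg)-G^2\langle\bw,\bg\rangle-\tfrac12G^2\|\bw\|^2\Big)\\
&\ge\E_\bg F_S(\bw+\bg)-\tfrac12G^2\|\bw\|^2
\ \ge\ \frac nB\Big(\tfrac1{10}\cL^B(\Theta)-5\cL_S(\Theta)\Big)-\tfrac12G^2\|\bw\|^2 .
\end{align*}
Rearranging proves the first claim. Since $\E_S\log Z\le\log\E_SZ\le0$, inequality \eqref{eq:unif} follows.
\end{proof}

It remains to remove the truncation. Each $\ell_z$ is $G$-Lipschitz on $\cB_r$. So for $\Theta,\Theta^*\in\cB_r$ we have $\ell_z(\Theta)\le\min\{\ell_z(\Theta),2Gr\}+\ell_z(\Theta^*)$, and therefore
\begin{equation}\label{eq:trunc1}
\cL(\Theta)\le\cL^{2Gr}(\Theta)+\cL(\Theta^*).
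\end{equation}
For the logistic loss, $\ell(u)\le1+|u|$, and $|q_z|\le M+Gr$ on $\cB_r$. In that case
\begin{equation}\label{eq:trunc2}
\cL(\Theta)=\cL^{1+M+Gr}(\Theta)\qquad(\Theta\in\cB_r).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
By Theorem~\ref{thm:opt}, $\Theta(T)\in\cB_{3\Lambda}$. Apply \eqref{eq:trunc1} and \eqref{eq:unif} with $r=3\Lambda$ and $B=2Gr$:
\[
\E_S\cL(\Theta(T))\lesssim\cL(\Theta^*)+\frac{\fC(\Theta^*)}{\eta T}+\frac{\Lambda^3}{n}.
\]
The claim follows because $\fC(\Theta^*)=2\eta T\cL(\Theta^*)+\Lambda^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen-ntk}]
We showed above that $\Theta(T)\in\cB_{3\tau}$ and $\cL_S(\Theta(T))\le2\tau^2/(\eta T)$. Apply \eqref{eq:trunc2} and \eqref{eq:unif} with $r=3\tau$ and $B=1+M+Gr\lesssim\tau$. This gives $\E_S\cL(\Theta(T))\lesssim\tau^2/(\eta T)+\tau^3/n\lesssim\tau^3/n$.
\end{proof}

\begin{remark}[The risk bound must depend on $T$]\label{rem:T}
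This example is not used in any proof. Take the logistic loss, $d=1$, cubic B-splines with knots in $\frac14\mathbb Z$ covering $[-1,1]$, and $\sigma(t)=1/(4+4e^{-t})$. Let $\mathcal P$ be uniform on $\{(1,1),(-1,-1)\}$. Then $\langle H(1),H(-1)\rangle=0$. Also $\langle\varphi(s),\varphi(t)\rangle\ge1/36$ for all $s,t$, because the splines are nonnegative and one of them is at least $1/6$ on $[0,1/4]$.

The two vectors $\partial_\ba f_{\Theta(0)}(\pm1)$ are orthogonal. By the law of large numbers, their norms tend to positive constants as $m\to\infty$. So Assumption~\ref{ass:ntk} holds for all samples, with a fixed $\gamma$ and with probability tending to one. Fix $n,\eta,\delta$, take $T$ large, and then take $m$ large.

With probability $2^{-n}$ every sample point is $(1,1)$. In that case each $\ba_j$ moves only along $H(1)$, and the hidden units at $x=-1$ never change. Put $\alpha_k=\eta|\ell'(f_{\Theta(k)}(1))|$. On $\cE$, step $k$ raises $f(-1)$ by at least $\alpha_k/36$ and raises $f(1)$ by at most $G^2\alpha_k$. Theorem~\ref{thm:opt-ntk} forces $f_{\Theta(T)}(1)\ge\frac12\log T$. Since $|f_{\Theta(0)}|\le M$, it follows that $f_{\Theta(T)}(-1)\gtrsim\log T$. Thus $\E_S\cL(\Theta(T))\gtrsim2^{-n}\log T$, which is unbounded in $T$.
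\end{remark}

\section{Proofs for DP-GD}

\subsection{Privacy Guarantee}

We use the following facts on R\'enyi differential privacy (RDP) of order $\alpha>1$ \cite{mironov}. Adding independent Gaussian noise of variance at least $s^2$ to each coordinate of a statistic with Euclidean sensitivity $\Delta$ is $(\alpha,\alpha\Delta^2/(2s^2))$-RDP. The second parameter adds under adaptive composition and is preserved by post-processing. Finally, $(\alpha,\rho)$-RDP implies $(\rho+\log(1/\beta)/(\alpha-1),\beta)$-DP for all $\beta\in(0,1)$.

\begin{proof}[Proof of Proposition~\ref{prop:priv}]
Fix an initialization in $\cE$. By Lemma~\ref{lem:lin}, $\nabla\cL_S$ has sensitivity at most $2G/n$ on $\Omega$. For $\alpha=1+2\log(2/\delta)/\epsilon$, the $T$ steps are $(\alpha,\rho)$-RDP with $\rho=\alpha T/(4n^2\tilde\sigma^2)\le\epsilon/2$. They are therefore $(\epsilon,\delta/2)$-DP. The event $\cE$ does not depend on the data and fails with probability at most $\delta/2$, which gives the claim.
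\end{proof}

\subsection{Utility Guarantee}

\begin{lemma}\label{lem:dp}
Assume $\W(R)$ and fix $\Lambda$. Suppose that for almost every $S$ there is $\Theta^*\in\Omega$ with $\|\Theta^*-\Theta(0)\|=\Lambda$ and $\eta T\cL_S(\Theta^*)\lesssim\Lambda^2$. Then, for every $B>0$,
\[
\frac1T\sum_{k=1}^T\E\,\cL^B(\tT(k))\lesssim\Big(\frac1{\eta T}+\frac Bn\Big)\big(\Lambda^2+\eta TN\big).
\]
\end{lemma}

\begin{proof}
Fix $S$, write $\E_\xi$ for expectation over the noise, and let $D_k=\E_\xi\|\tT(k)-\Theta^*\|^2$. Projection onto the convex set $\Omega$ does not increase the distance to $\Theta^*$, and $\xi_k$ is centered and independent of $\tT(k)$. So Lemma~\ref{lem:step} gives
\[
D_{k+1}+\tfrac32\eta\,\E_\xi\cL_S(\tT(k))\le D_k+3\eta\cL_S(\Theta^*)+\eta^2\E\|\xi_k\|^2 .
\]
Run the recursion for one extra step, so that this holds for $k=0,\dots,T$. Summing and using \eqref{eq:N}, we get
\[
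\max_{k\le T}D_k+\eta\sum_{k=0}^T\E_\xi\cL_S(\tT(k))\lesssim\Lambda^2+\eta TN .
\]
Also $\E_\xi\|\tT(k)-\Theta(0)\|^2\le2D_k+2\Lambda^2$. Take expectations over $S$, apply \eqref{eq:unif} to each $\tT(k)$, and average over $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dp}]
Apply Lemma~\ref{lem:dp} with $B=2GR$. Then use \eqref{eq:trunc1} and $\cL(\Theta^*)=\E_S\cL_S(\Theta^*)\lesssim\Lambda^2/(\eta T)$.
\end{proof}

\subsection{Proofs under NTK Separability}

\begin{proof}[Proof of Theorem~\ref{thm:dp-ntk}]
Write $\lambda=\log(n/\delta)$. Since $\eta$ is constant, $T\lesssim n\epsilon\lesssim n\log(T/\delta)\le n\sqrt{T/\delta}$, and so $T/\delta\lesssim(n/\delta)^2$. Hence $\epsilon\lesssim\log(T/\delta)\lesssim\lambda$ and $\tau\lesssim\lambda/\gamma$. As $R\lesssim\lambda/\gamma$, the chosen width satisfies $\W(R)$.

The point $\Theta^*=\Theta(0)+\tau\Theta_0$ lies in $\Omega$ and satisfies \eqref{eq:ref}. Apply Lemma~\ref{lem:dp} and \eqref{eq:trunc2} with $B=1+M+GR\lesssim\lambda/\gamma$. Because $B\eta T/n\lesssim\epsilon\lambda^{-3/2}\lesssim1$, we obtain
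\[
\frac1T\sum_{k=1}^T\E\,\cL(\tT(k))\lesssim\frac{\tau^2}{\eta T}+N
\lesssim\frac{\lambda^2}{\gamma^2\eta T}+\frac{\lambda^7\eta Td}{\gamma^6n^2\epsilon^2}
\asymp\frac{\lambda^{9/2}\sqrt d}{\gamma^4n\epsilon}.\qedhere
\]
\end{proof}

\end{document}
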